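\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\err}{err}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}

\title{Limits of Adaptive Sample Size Training:\\ Warm Starts Change What Logistic Regression Learns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sample size methods fit a small part of the training set first and use each solution to initialize a larger problem. For convex losses this is usually regarded as a cheaper route to an equally good predictor. We show that for gradient descent on unregularized logistic regression the predictor can change completely. We construct a separable distribution on which gradient descent reaches zero test error in polynomial time with every fixed sample size between $\log N$ and $N$. Yet a warm start from half of the same i.i.d.\ sample, or from $99\%$ of it, leads to $99\%$ test error for $\exp(N^{\Omega(1)})$ iterations. Changing one sign reverses the outcome: the adaptive method learns in polynomial time, and none of those fixed sample sizes ever does. We also prove matching limits. A failure with constant error requires dimension $\Omega(N)$ and margin $\gamma=O(N^{-1/2})$. A warm start of $T$ steps of size $\eta$ changes the expected loss by a factor of at most $(e+\eta\gamma^2T)^{3/\gamma}$. Our examples attain both thresholds and this exponent up to constants.
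\end{abstract}

\section{Introduction}
A learning algorithm is judged by its loss on unseen data and by the computation needed to make that loss small. Since the empirical risk only approximates the expected risk, empirical risk minimization (ERM) on $n$ examples is usually stopped at a tolerance of order $n^{-\alpha}$, called the statistical accuracy. A solution of this quality is also a natural initial point for a larger sample. Adaptive sample size methods use it in this way, doubling the sample until all the data are included.

When every stage is strongly convex, the initial point is forgotten geometrically fast and affects only the cost. AlQuabeh, AlBreiki and Azizov \cite{source} propose to drop the regularizer that provides strong convexity and to use solvers with sub-linear rates. Their method adaGD applies the scheme to gradient descent, and they test it on the logistic loss. They report savings that vary between datasets, and ask which characteristics of a dataset limit the benefit.

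We determine how far such a comparison can go in either direction when the target is a small expected loss. The adaptive method can be exponentially slower than plain gradient descent (Theorem~\ref{th:slow}), so its benefit does not extend to all convex, smooth and Lipschitz problems. It can also be faster by an unbounded factor (Theorem~\ref{th:fast}). The margin and the dimension limit these effects, and our bounds on both are sharp (Theorems~\ref{th:limits} and~\ref{th:sharp}).

Nested samples were analyzed for strongly convex or regularized problems in \cite{dlh,mr}, where they save a logarithmic factor. Ash and Adams \cite{ash} observed that a warm start from half of the data harms neural networks, but found no significant harm for logistic regression. The work in \cite{dash} explains the harm by memorized noise in an abstract model of feature learning, and \cite{less} studies how repeating small datasets speeds up neural network training. For logistic regression on separable data, \cite{soudry} shows that the limiting direction does not depend on the initial point and is approached at a logarithmic rate; see also \cite{ji}. Our examples rely on this slow convergence. Path dependence across different classification tasks is studied in \cite{evron}, and \cite{akl} separates gradient descent from its stochastic version using non-smooth losses. We know of no earlier separation between warm and cold starts for logistic regression on a single i.i.d.\ sample.

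\section{Problem Definition}
For an input $x\in\mathbb{R}^d$ with label $y\in\{\pm1\}$, write $z=yx$ and let $\mathcal{D}$ be the law of $z$. Every law arises in this way, by taking an independent uniform $y$ and $x=yz$. We call $\ip{w}{z}$ the \emph{score} of $z$. Put $\phi(v)=\log(1+e^{-v})$ and $g(v)=-\phi'(v)=1/(1+e^v)$. Both functions are decreasing, and
\[
\tfrac12e^{-\max(v,0)}\le g(v)\le\phi(v)\le e^{-v}.
\]
Draw $z_1,\dots,z_N$ independently from $\mathcal{D}$ and let $S_n=(z_1,\dots,z_n)$. The empirical loss, expected loss and test error are
\[
L_n(w)=\frac1n\sum_{i\le n}\phi(\ip{w}{z_i}),\qquad L(w)=\mathbb{E}\,\phi(\ip{w}{z}),\qquad \err(w)=\Pr(\ip{w}{z}\le0).
\]
Note that $L(w)\ge\err(w)\log2$.

\subsection{General Model}
A \emph{run} is a sequence
\begin{equation}\label{eq:run}
w_0=0,\qquad w_{t+1}=w_t-\eta\nabla L_{n_t}(w_t),
\end{equation}
where the sizes $n_t\in\{1,\dots,N\}$ may depend on the data in any way. Fix $\alpha\in(0,1]$ and $\kappa\in(0,1/2]$. We compare two kinds of runs.
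\begin{itemize}
\item A \emph{fixed run} uses a single size $n\in[\log N,N]$ throughout.
\item A \emph{warm run} has a switching time $T$. It uses sizes in $[\log N,(1-\kappa)N]$ for $t<T$ and size $N$ for $t\ge T$. Its warm start satisfies $L_m(w_T)\le2N^{-\alpha}$ for some $m\in[\log N,N]$.
\end{itemize}
For $N=2^jm_0$ with $j\ge1$ and $m_0\ge\log N$, \emph{adaGD} visits the sizes $n=m_0,2m_0,\dots,N$ and ends each stage as soon as $L_n(w_t)\le n^{-\alpha}$. Our data are separable, so $\inf L_n=0$ and this rule solves each stage to tolerance $n^{-\alpha}$. The output is the iterate that ends the last stage. If the method is continued on $S_N$ afterwards, it is a warm run.

This is the stopping rule that \cite{source} aims for. That paper replaces it by a step count, under the hypothesis that $k$ steps multiply the optimality gap by at most $k^{-\zeta}$, and relates it to the expected loss through a uniform convergence bound. We assume neither, as neither holds in general for the logistic loss on $\mathbb{R}^d$.

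\subsection{Assumptions}
\begin{assumption}[Bounded Data]
$\|z\|\le1$ almost surely. The loss is therefore convex, $1$-Lipschitz and $\frac14$-smooth, which are the three assumptions listed in \cite{source}.
\end{assumption}
\begin{assumption}[Margin]
There are $\gamma>0$ and a unit vector $u$ with $\ip{u}{z}\ge\gamma$ almost surely.
\end{assumption}
\begin{assumption}[Step Size]
$0<\eta\le4$. The value $4$ is the inverse of the smoothness constant.
\end{assumption}
We measure time on the logarithmic scale
\[
\tau(t)=\log(e+\eta\gamma^2t)\ge1,
\]
and write $\tau$ when $t$ is clear. For $r\ge1$ we have $\tau(rt)\le\tau(t)+\log r$.

\section{Methodology}
All our lower bounds come from one family of distributions. We first give two estimates that hold for any choice of sample sizes. We then construct the family, derive the two separations, and prove the matching limits.

\subsection{Adaptive Sample Size}
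The first estimate is the comparator argument of \cite{ji}. It allows the sample to change because one comparator has small loss on every example.

\begin{lemma}\label{lem:norm}
Every run satisfies $\|w_t\|\le3\tau(t)/\gamma$. If the last $k\ge1$ steps before time $t$ use $S_n$, then
\[
L_n(w_t)\le\frac{2\tau(t)^2}{\eta\gamma^2k}.
\]
\end{lemma}
\begin{proof}
Let $v=\tau(t)u/\gamma$, so that $L_n(v)\le e^{-\tau(t)}$ for every $n$. Smoothness and convexity give
\[
L_{n_s}(w_{s+1})\le L_{n_s}(w_s)-\frac\eta2\|\nabla L_{n_s}(w_s)\|^2\le L_{n_s}(v)+\frac{\|w_s-v\|^2-\|w_{s+1}-v\|^2}{2\eta}.
\]
Summing over $s<t$ and using $\eta te^{-\tau}\le\gamma^{-2}$, we obtain
\[
\|w_t-v\|^2+2\eta\sum_{s<t}L_{n_s}(w_{s+1})\le\frac{\tau^2+2}{\gamma^2}\le\frac{3\tau^2}{\gamma^2}.
\]
The norm bound follows from the triangle inequality. The loss bound follows because $L_n$ does not increase during the last $k$ steps.
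\end{proof}

The second estimate describes the part $y_t$ of a score that an example contributes to itself, when the rest of its score is $\xi_t$.

\begin{lemma}\label{lem:scalar}
Let $y_0=0$ and $y_{t+1}=y_t+h_t\,g(y_t+\xi_t)$, where $0\le h_t\le4$. Then
\[
1+\sum_{s<t}h_s\,g(\xi_s)\le e^{y_t}\le1+14\sum_{s<t}h_se^{-\xi_s}.
\]
\end{lemma}
\begin{proof}
Each increment $\Delta$ lies in $[0,4]$, so $\Delta\le e^\Delta-1\le14\Delta$. For $y\ge0$, the quantity $e^yg(y+\xi)=1/(e^{-y}+e^\xi)$ lies between $g(\xi)$ and $e^{-\xi}$. Sum the resulting bounds on $e^{y_{s+1}}-e^{y_s}$.
\end{proof}

\subsection{Construction}
Fix $b$ with $0<b<(1-\kappa)\alpha$. Let $\eps\le\kappa/2$ be a small positive constant depending only on $\kappa$, chosen in the proof of Lemma~\ref{lem:main}. From now on $c$ and $C$ are positive constants depending only on $\alpha,b,\kappa,\eps$, and $N$ is sufficiently large. The construction has three free parameters,
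\[
1/\eps\le B\le N^b,\qquad 0<q\le1-\kappa/2,\qquad \Sigma>0.
\]
Set
\[
\theta_1=\frac12,\quad\theta_2=\frac\kappa4,\quad\nu=\frac\kappa8,\quad K=\frac{10}\kappa,\quad\sigma=\frac{\sqrt N}\eps,\quad p=\frac1{B\log N},\quad M=\Big\lceil\frac{4N}\eps\Big\rceil .
\]
Take orthonormal vectors $\be_1,\be_2,\be_3$ and $\bff_{k,j}$, for $k\in\{1,2,4\}$ and $j\le M$. The dimension is $3+3M=O(N)$. Draw $\tilde z$ from Table~\ref{tab:types}, with $J$ uniform on $\{1,\dots,M\}$.

\begin{table}[h]
\centering
\caption{The five types of examples}\label{tab:types}
\begin{tabular}{lll}
\toprule
Type & Probability & Vector $\tilde z$\\
\midrule
0 (anchor) & $1-2\nu-p-q$ & $\be_1$\\
1 (counter) & $\nu$ & $(1-\theta_1)\be_1-(\eps/\theta_1)\be_2+\sigma\bff_{1,J}$\\
2 (counter) & $\nu$ & $(1-\theta_2)\be_1+(\eps/\theta_2)\be_2+\sigma\bff_{2,J}$\\
3 (trigger) & $p$ & $3\be_1+K\nu^{-1}\eps^{-3}\be_2+\eps^{-1}\be_3$\\
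4 (bulk) & $q$ & $\pm(\be_1-B\be_3)+\Sigma\,\bff_{4,J}$\\
\bottomrule
\end{tabular}
\end{table}

Let $\gamma=1/(4\max\|\tilde z\|)$ and $z=4\gamma\tilde z$. The two choices of sign define two distributions $\mathcal{D}_+$ and $\mathcal{D}_-$ on the unit ball. Both have margin $\gamma$, with $u=\be_1$ and $u=(\be_1+\be_3)/\sqrt2$ respectively. The anchor has norm $4\gamma$, so no separator has margin above $4\gamma$. A point of type 1, 2 or 4 is \emph{fresh} if it does not occur in $S_N$. At least a fraction $1-\eps$ of each of these types is fresh.

The idea is as follows. Gradient descent keeps the scores of the hardest training points near $\tau$. The anchor therefore has score about $\tau$, and a counter of type $k$ receives $(1-\theta_k)\tau$ from the first coordinate. It memorizes the missing $\theta_k\tau$ on its private coordinate $\bff_{k,J}$, a device that goes back at least to \cite{fs}. The two types of counters push the second coordinate in opposite directions, and the pushes cancel at every fixed sample size. When new data arrive, however, the new counters of type 1 have lower scores and are fitted first. The balance is briefly lost, so the rare trigger is misclassified and gains weight. The third coordinate records this weight, and the bulk reads it with gain $B$. Bulk points in the sample are fitted through their private coordinates and do not erase the record.

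Let $I_k$ be the set of indices $i\le N$ at which a point of type $k$ occurs for the first time. Call the sample \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] Anchors form at least a fraction $\nu/2$ of $S_n$ for every $n\in[\log N,N]$.
\item[(R2)] For $k=1,2$ and every real $n\in[0,N]$, the size of $I_k\cap[1,n]$ is within $\eps N$ of $\nu n$.
\item[(R3)] Triggers form at most a fraction $1/B$ of every $S_n$, and at least a fraction $p/2$ of $S_N$.
\item[(R4)] $B^2\sqrt{|I_4|}\le\eps\Sigma$.
\end{itemize}

\begin{lemma}\label{lem:regular}
If $\Sigma=B^2\sqrt N/\eps$, or if $q=N^{-2}$, then the sample is regular with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The anchor has probability at least $\nu$. By Chernoff's bound, (R1) fails with probability at most $\sum_{n\ge\log N}e^{-\nu n/8}=o(1)$.

Given the past, an example repeats an earlier counter with probability at most $N/M\le\eps/4$. With probability $1-o(1)$ there are thus at most $\eps N/2$ repeats. Hoeffding's inequality for the type counts and a union bound over the prefixes then give (R2).

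The fraction of triggers in $S_n$ is a nonnegative reverse martingale with mean $p$. By Doob's inequality it ever exceeds $1/B$ with probability at most $Bp=1/\log N$. The rest of (R3) follows from Chernoff's bound, since $Np\to\infty$.

Finally, (R4) always holds in the first case. In the second, $I_4$ is empty with probability at least $1-1/N$.
\end{proof}

The remaining analysis is deterministic. Put $W_t=4\gamma w_t$, so that scores equal $\ip{W_t}{\tilde z}$, and put $h=16\eta\gamma^2\le4$. Let $\omega_i(n)$ be the number of copies of $z_i$ in $S_n$. Then \eqref{eq:run} becomes
\begin{equation}\label{eq:dual}
W_t=\sum_{k=0}^4\sum_{i\in I_k}a_i(t)\tilde z_i,\qquad a_i(0)=0,\qquad a_i(t+1)=a_i(t)+h\,\frac{\omega_i(n_t)}{n_t}\,g(\ip{W_t}{\tilde z_i}).
\end{equation}
The weights $a_i$ are nonnegative and nondecreasing. In particular, a point of type 1, 2 or 4 in the sample scores at least as much as a fresh point of its type. A fresh bulk point has score $\pm D_t$ under $\mathcal{D}_\pm$, where
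\[
D_t=\ip{W_t}{\be_1-B\be_3}.
\]
The next lemma shows that fixed and warm runs give $D_t$ opposite signs.

\begin{lemma}\label{lem:main}
For either sign and every regular sample, the following hold.
\begin{itemize}
\item[(i)] In fixed and warm runs, the anchor and all counters have score at least $\tau/3-C$. Fresh counters of type 1 have score at most $2\tau/3+C$.
\item[(ii)] In a fixed run, $D_t$ and the score of the trigger are at least $\tau/3-C$.
\item[(iii)] In a warm run, $\tau_0:=\tau(T)$ satisfies $\tau_0\ge(1-\kappa/4)\alpha\log N$ and $p\ge e^{-(1-\kappa/2)\tau_0}$. There is a time $T'\in[T,2T]$ such that
\begin{align}
L_N(w_t)&\ge c\,e^{-(1-\kappa/8)\tau_0}&&\text{if }T\le t\le T',\label{eq:notyet}\\
D_t&\le-\tau(t)&&\text{if }t\ge T'\text{ and }\tau(t)\le cB\tau_0.\label{eq:flip}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
Write $\R$ for any quantity of absolute value at most $C_\kappa\eps\tau(t)+C$, where $C_\kappa$ depends on $\kappa$ but not on $\eps$. A remainder at an earlier time is also a remainder at time $t$. Only finitely many constants $C_\kappa$ occur, and we choose $\eps$ so that each $C_\kappa\eps$ is at most $\kappa/8$ and $\eps\le\nu\kappa/4$.

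Since $e^{\tau(s)}=e+hs/16$ and $h\le4$, we have $|\log(1+ht)-\tau(t)|\le C$. Comparison with integrals gives
\begin{equation}\label{eq:sums}
\sum_{s<t}he^{-(1-\theta_k)\tau(s)}\le Ce^{\theta_k\tau(t)},\qquad\sum_{s\ge0}he^{-2\tau(s)}\le C.
\end{equation}

\emph{Step 1: the anchor.} Let $A_k=\sum_{i\in I_k}a_i$. Lemma~\ref{lem:norm} gives $\|W_t\|\le12\tau$. The private coordinates of $W_t$ are $\sigma a_i$ for counters and $\Sigma a_i$ for bulk points. By Cauchy--Schwarz and (R4),
\begin{equation}\label{eq:small}
A_1\le12\eps\tau,\qquad A_2\le12\eps\tau,\qquad B^2A_4\le12\eps\tau.
\end{equation}
Also $\ip{W_t}{\be_3}=A_3/\eps\mp BA_4$, so $A_3\le24\eps\tau$. The anchor's score $U_t=\ip{W_t}{\be_1}$ is therefore $A_0+\R$. By \eqref{eq:dual} and (R1), Lemma~\ref{lem:scalar} applies to $A_0$ with $h\nu/2\le h_s\le h$ and $\xi_s=\R$. It gives $A_0=\tau+\R$. Using \eqref{eq:small} again, we conclude that
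\begin{equation}\label{eq:UD}
U_t=\tau+\R,\qquad D_t=\tau-BA_3/\eps+\R.
\end{equation}

\emph{Step 2: the counters.} Since $|\ip{W_t}{\be_2}|\le12\tau$, a fresh counter of type $k$ has score
\begin{equation}\label{eq:xi}
\xi_t^{(k)}=(1-\theta_k)\tau+\R.
\end{equation}
Together with \eqref{eq:UD}, this proves (i).

For $i\in I_k$ with $k\in\{1,2\}$, put $y_i=\sigma^2a_i$. The score of $z_i$ is $y_i+\xi_t^{(k)}$. Hence Lemma~\ref{lem:scalar} applies to $y_i$ with
\[
h_s=\frac{hN}{\eps^2}\cdot\frac{\omega_i(n_s)}{n_s},
\]
which is at most $h\sigma^2=\eta(4\gamma\sigma)^2\le4$. Because $\omega_i(n)=0$ for $n<i$, we have $\omega_i(n_s)/n_s\le\omega_i(N)/i$. The upper bound of Lemma~\ref{lem:scalar} and \eqref{eq:sums} give
\begin{equation}\label{eq:yup}
y_i\le\theta_k\tau+r_i+\R,\qquad r_i=\log\frac{N\omega_i(N)}{i}.
\end{equation}
The terms $r_i$ are nonnegative, and their sum is at most $\log(N^N/N!)+N\le2N$.

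\emph{Step 3: the trigger.} Define
\[
Y_k=\frac1{\nu\theta_kN}\sum_{i\in I_k}y_i\quad(k=1,2),\qquad Q=K^2\nu^{-2}\eps^{-6}+\eps^{-2}.
\]
Then $A_k=\eps^2\nu\theta_kY_k$, so $\ip{W_t}{\be_2}=\nu\eps^3(Y_2-Y_1)+K\nu^{-1}\eps^{-3}A_3$. The score of the trigger is thus exactly
\[
\mu_t=3U_t+K(Y_2-Y_1)+QA_3\mp BA_4/\eps.
\]
By \eqref{eq:small} and $B\ge1/\eps$, the last term has absolute value at most $12\eps\tau$. Hence
\begin{equation}\label{eq:mu}
\mu_t=3\tau+K(Y_2-Y_1)+QA_3+\R.
\end{equation}

\emph{Step 4: fixed runs.} Let the size be $n$, so that $y_i=0$ for $i>n$. For $i\in I_2$ with $i\le n$ we have $h_s\ge h$ at every step. The lower bound of Lemma~\ref{lem:scalar} and \eqref{eq:xi} give $y_i\ge\theta_2\tau+\R$. With \eqref{eq:yup} and (R2), this yields
\[
Y_2\ge\frac nN\tau+\R,\qquad Y_1\le\frac nN\tau+\R.
\]
By \eqref{eq:mu}, $\mu_t\ge3\tau+\R\ge2\tau-C$ at all times. Now \eqref{eq:dual}, (R3) and \eqref{eq:sums} give
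\[
A_3\le\frac1B\sum_{s\ge0}he^{-\mu_s}\le\frac CB.
\]
So $D_t=\tau+\R$ by \eqref{eq:UD}, which proves (ii).

\emph{Step 5: warm runs.} By (R1), $2N^{-\alpha}\ge L_m(w_T)\ge\frac\nu2\phi(U_T)$. With \eqref{eq:UD}, this gives $(1+\kappa/8)\tau_0+C\ge\alpha\log N$, and so $\tau_0\ge(1-\kappa/4)\alpha\log N$. Consequently
\[
p\ge\frac{N^{-b}}{\log N}\ge N^{-(1-\kappa)\alpha}\ge e^{-(1-\kappa/2)\tau_0}.
\]
Let $H=\lceil e^{(1-\theta_2)\tau_0}/h\rceil$ and $T'=T+2H$. Since $hT=16(e^{\tau_0}-e)$ and $\tau_0$ is large, $T'\le2T$. In particular $\tau_0\le\tau(t)\le\tau_0+1$ on $[T,T']$.

Consider $i\in I_2$ with $i>(1-\kappa)N$. This point is unused before time $T$, and afterwards $h_s=h\omega_i(N)/\eps^2$. Lemma~\ref{lem:scalar}, \eqref{eq:xi} and the choice of $H$ give
\begin{equation}\label{eq:late}
y_i\le\log\omega_i(N)+\R\qquad(T\le t\le T').
\end{equation}
Its $\omega_i(N)$ copies therefore contribute at least $e^{-(1-\theta_2)\tau_0+\R}$ to $NL_N(w_t)$. By (R2) there are at least $\nu\kappa N/2$ such indices, which proves \eqref{eq:notyet}. Using \eqref{eq:late} for these indices and \eqref{eq:yup} for the rest of $I_2$, we also get
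\[
Y_2\le(1-\kappa)\tau_0+\R\qquad(T\le t\le T').
\]
On the other hand, every $i\in I_1$ has $h_s\ge h$ for $s\ge T$. For $T+H\le t\le T'$, Lemma~\ref{lem:scalar} gives $y_i\ge\log(hH)-\tau_0/2+\R\ge(\frac12-\theta_2)\tau_0+\R$. Hence
\[
Y_1\ge(1-\kappa/2)\tau_0+\R\qquad(T+H\le t\le T').
\]
Substituting both bounds into \eqref{eq:mu} and using $K\kappa/2=5$, we find
\[
\mu_t\le-2\tau_0+QA_3(t)+\R\le-\tau_0+QA_3(t)\qquad(T+H\le t\le T').
\]
Suppose that $QA_3(T')<\tau_0$. Since $A_3$ is nondecreasing, $\mu_t<0$ and $g(\mu_t)\ge1/2$ throughout this interval. Then \eqref{eq:dual} and (R3) give
\[
A_3(T')\ge\frac{hHp}4\ge\frac14e^{\kappa\tau_0/4}>\frac{\tau_0}Q,
\]
a contradiction. Thus $A_3(t)\ge\tau_0/Q$ for all $t\ge T'$. For those $t$, \eqref{eq:UD} gives $D_t\le3\tau-B\tau_0/(\eps Q)$. This is at most $-\tau$ when $\tau\le B\tau_0/(4\eps Q)$, which proves \eqref{eq:flip}.
\end{proof}

We now translate scores into test performance. Call an iterate \emph{good} if $\err(w_t)=0$ and $L(w_t)\le Ce^{-\tau(t)/3}$, and \emph{bad} if $\err(w_t)\ge(1-\eps)q$. The \emph{window} of a warm run is the set of times $t\ge2T$ with $\tau(t)\le cB\tau(T)$, where $c$ is the constant in \eqref{eq:flip}.

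\begin{lemma}\label{lem:good}
Let the sample be regular. Under $\mathcal{D}_+$, a fixed run is good whenever $\tau(t)\ge C$, and a warm run is bad throughout its window. Under $\mathcal{D}_-$, the same holds with good and bad exchanged.
\end{lemma}
\begin{proof}
In a fixed run under $\mathcal{D}_+$, every point of the support has score at least $\tau/3-C$, by Lemma~\ref{lem:main}(i) and (ii). Under $\mathcal{D}_-$, fresh bulk points have score $-D_t$, which is negative once $\tau$ is large.

In the window of a warm run, \eqref{eq:flip} shows that fresh bulk points are misclassified under $\mathcal{D}_+$. Under $\mathcal{D}_-$ all bulk points have score at least $\tau$, and part (i) covers the anchor and the counters. For the trigger, (R3) and Lemma~\ref{lem:norm} with $k=t-T\ge t/2$ give
\[
p\,\phi(\mu_t)\le2L_N(w_t)\le C\tau^2e^{-\tau}.
\]
This bounds its contribution to $L$. Since $p\ge e^{-(1-\kappa/2)\tau}$, it also gives $\phi(\mu_t)<\log2$, so the trigger is classified correctly.
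\end{proof}

\subsection{Computational Complexity}
Each step costs between $1$ and $N$ gradient evaluations, so the separations below hold for gradient evaluations as well as for steps.

\begin{theorem}[Exponential slowdown]\label{th:slow}
Let $0<b<\alpha\le1$ and $0<\kappa\le1/2$. For every large $N$ there is a distribution on the unit ball, with dimension $O(N)$ and margin $\gamma=\Theta(N^{-1/2-2b})$, such that with probability $1-o(1)$ the following hold for all $\eta\le4$.
\begin{itemize}
\item[(a)] Every fixed run has $\err(w_t)=0$ and $L(w_t)\le C(\eta\gamma^2t)^{-1/3}$ whenever $\eta\gamma^2t\ge C$.
\item[(b)] Every warm run has $\err(w_t)\ge1-\kappa$ for all $2T\le t\le T\exp(N^b)$.
\item[(c)] The output of adaGD has test error at least $1-\kappa$. Even if the method is continued, no iterate up to time $\exp(N^b)$ has $L(w_t)\le N^{-\alpha}$.
\end{itemize}
\end{theorem}
\begin{proof}
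Decreasing $\kappa$ strengthens the statement, so assume $b<(1-\kappa)\alpha$. Take $\mathcal{D}_+$ with $B=N^b$, $q=1-\kappa/2$ and $\Sigma=B^2\sqrt N/\eps$. Then $\gamma$ has the stated order and $(1-\eps)q\ge1-\kappa$. By Lemma~\ref{lem:regular} we may assume that the sample is regular. In a warm run, $t\le T\exp(N^b)$ implies $\tau(t)\le\tau_0+B\le cB\tau_0$, because $B$ and $\tau_0$ both tend to infinity. Parts (a) and (b) now follow from Lemma~\ref{lem:good}.

For (c), every stage of adaGD ends by Lemma~\ref{lem:norm}. Let $t_*$ be the output time and $\tau_*=\tau(t_*)$. A stage of length $k\ge2$ still has loss above $N^{-\alpha}$ after $k-1$ steps. Lemma~\ref{lem:norm} then gives $\eta\gamma^2k\le3\tau_*^2N^\alpha$, and this also holds for $k\le1$. Summing over the stages,
\[
e^{\tau_*}\le e+3(1+\log_2N)\,\tau_*^2N^\alpha,
\]
and hence
\begin{equation}\label{eq:stop}
\tau_0\le\tau_*\le(\alpha+o(1))\log N.
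\end{equation}
By \eqref{eq:notyet} and \eqref{eq:stop}, $L_N(w_t)>N^{-\alpha}$ on $[T,T']$. Thus $t_*>T'$, and \eqref{eq:flip} applies to the output.

For $t\le2T$, Lemma~\ref{lem:main}(i) and \eqref{eq:stop} show that fresh counters of type 1 have score at most $(2\alpha/3+o(1))\log N$. They have probability at least $\nu/2$, so $L(w_t)>N^{-\alpha}$. Part (b) covers the later times.
\end{proof}

With $\eta=4$, plain gradient descent reaches $L\le N^{-\alpha}$ on this distribution in $O(N^{1+4b+3\alpha})$ steps, while adaGD needs more than $\exp(N^b)$. The failure does not require a poor warm start. In a warm run with only two stages, $w_T$ is an iterate of a fixed run and has zero test error. More data from the same distribution destroy this classifier, although training on the same data from zero gives zero test error again.

\begin{theorem}[Unbounded speedup]\label{th:fast}
With the parameters of Theorem~\ref{th:slow}, there is a distribution with the same dimension and margin such that with probability $1-o(1)$ the following hold for all $\eta\le4$.
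\begin{itemize}
\item[(a)] Every fixed run has $L(w_t)\ge c$ at all times, and $\err(w_t)\ge1-\kappa$ whenever $\eta\gamma^2t\ge C$.
\item[(b)] Every warm run has $\err(w_t)=0$ and $L(w_t)\le C(\eta\gamma^2t)^{-1/3}$ for all $2T\le t\le T\exp(N^b)$.
\item[(c)] The output of adaGD has zero test error. If continued, the method reaches $L(w_t)\le N^{-\alpha}$ within $O(N^{1+4b+3\alpha}/\eta)$ steps.
\end{itemize}
\end{theorem}
\begin{proof}
Use $\mathcal{D}_-$ with the same $B$, $q$ and $\Sigma$. Lemma~\ref{lem:good} gives (b), and gives (a) for $\tau\ge C$. For $\tau<C$, fresh counters of type 1 have score at most a constant, so $L(w_t)\ge c$.

The proofs of \eqref{eq:stop} and of $t_*>T'$ do not depend on the sign. By Lemma~\ref{lem:main}(i) and \eqref{eq:flip}, the output classifies the anchor, the counters and the bulk correctly. Its loss on the trigger is at most $2N^{-\alpha}/p<\log2$, so the trigger is classified correctly too. For the last claim, apply (b) at a time when $\eta\gamma^2t$ is a large constant multiple of $N^{3\alpha}$. This time lies in the range of (b), by \eqref{eq:stop} and $\eta\gamma^2T\ge1$.
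\end{proof}

\subsection{Dataset Characteristics}
We finally bound the effect of a warm start on an arbitrary distribution. We use two standard results \cite[Corollaries 5.11 and 3.19]{mrt}. For fixed $\rho>0$, with probability at least $1-\delta$, every $v$ with $\|v\|\le1$ satisfies
\begin{equation}\label{eq:margin}
\err(v)\le\frac{\#\{i\le N:\ip{v}{z_i}\le\rho\}}N+\frac2{\rho\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}.
\end{equation}
If $d\le N$, the same statement holds with $\sqrt{2d\log(eN/d)/N}$ in place of the middle term. Part (a) below combines these bounds with Lemma~\ref{lem:norm}, following the approach of \cite{shamir} for a fixed sample.

\begin{theorem}[Limits]\label{th:limits}
Under Assumptions 1--3, consider any run that uses $S_N$ from time $T$ on.
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, for all such runs and all $t\ge2T$,
\[
\err(w_t)\le\frac{12}{\gamma\sqrt N}+16\tau^2e^{-\tau/2}+\sqrt{\frac{\log(1/\delta)}{2N}}.
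\]
If $d\le N$, the first term may be replaced by $\sqrt{2d\log(eN/d)/N}$.
\item[(b)] Let $\bar w_k$ be the fixed run on $S_N$. For every sample and every $k\ge0$,
\[
\left|\log\frac{L(w_{T+k})}{L(\bar w_k)}\right|\le\frac{3\tau(T)}\gamma.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) The bound is trivial for $\tau<2$. Otherwise $\eta\gamma^2t\ge e^\tau/2$, and Lemma~\ref{lem:norm} gives $L_N(w_t)\le8\tau^2e^{-\tau}$. The fraction of training scores that are at most $\tau/2$ is then at most $L_N(w_t)/\phi(\tau/2)\le16\tau^2e^{-\tau/2}$. Apply \eqref{eq:margin} with $v=\gamma w_t/(3\tau)$ and $\rho=\gamma/6$.

(b) A gradient step of size at most $4$ on a convex, $\frac14$-smooth function is nonexpansive. Hence $\|w_{T+k}-\bar w_k\|\le\|w_T\|\le3\tau(T)/\gamma$, and the two scores of any point differ by at most this amount. Since $g\le\phi$, the function $\log\phi$ is $1$-Lipschitz. The two losses are therefore within a factor $e^{3\tau(T)/\gamma}$ at every point, and so are their expectations.
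\end{proof}

By (a), the failure in Theorem~\ref{th:slow} is impossible when $N\gg d$ or $N\gg\gamma^{-2}$. Our example already has $d=O(N)$. The other two limits are also attained.

\begin{theorem}[Sharpness]\label{th:sharp}
Each of the following occurs with probability $1-o(1)$ for a distribution with dimension $O(N)$ and margin $\gamma=\Theta(N^{-1/2})$.
\begin{itemize}
\item[(a)] Fixed runs satisfy Theorem~\ref{th:slow}(a), while every warm run has $\err(w_t)\ge1-\kappa$ for $2T\le t\le NT$.
\item[(b)] For $\alpha=1$, $\kappa=1/4$ and either prescribed sign, every warm run has a time $k$ with
\[
\pm\log\frac{L(w_{T+k})}{L(\bar w_k)}\ge\frac{c\,\tau(T)}\gamma.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $b=\alpha/4$ and use $\mathcal{D}_+$ with $q=1-\kappa/2$, $\Sigma=B^2\sqrt N/\eps$ and a large constant $B$. Then $\gamma=\Theta(N^{-1/2})$. We have $\tau(NT)\le\tau_0+\log N\le(1+2/\alpha)\tau_0$. The constant $c$ that defines the window does not depend on $B$, so the window contains $[2T,NT]$ when $B$ is large enough. Apply Lemmas~\ref{lem:regular} and~\ref{lem:good}.

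(b) Use $\mathcal{D}_\pm$ with $b=1/2$, $B=\sqrt N$, $q=N^{-2}$ and $\Sigma=1$. Again $\gamma=\Theta(N^{-1/2})$, and Lemma~\ref{lem:regular} applies. Let $t$ be the last time in the window and $k=t-T\ge t/2$. One step changes $\tau$ by less than $1$, so both $\tau(t)$ and $\tau(k)$ are at least $cB\tau_0-2$. By Lemma~\ref{lem:good}, one of $w_t$ and $\bar w_k$ is good and the other is bad, with $w_t$ bad under $\mathcal{D}_+$ and good under $\mathcal{D}_-$. The good one has expected loss at most $Ce^{-cB\tau_0/3}$. The bad one has expected loss at least $N^{-2}/4$. The claim follows because $B=\Theta(1/\gamma)$ and $\log N=o(B\tau_0)$.
\end{proof}

\section{Discussion}
Without a regularizer, the schedule of sample sizes is part of the learning rule. Adaptive and fixed sample training both drive the empirical logistic loss to zero, yet either can have zero test error while the other is almost always wrong. Convexity, smoothness and Lipschitz continuity therefore support no general ranking of the two methods by expected loss. The regularizer of \cite{mr} removes this effect, since it makes gradient steps contract the distance between any two runs on the same sample.

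For the question raised in \cite{source}, the results identify the relevant characteristics of separable data. A failure with constant test error is possible when $N$ is of order $\min\{d,\gamma^{-2}\}$ and impossible when $N$ is much larger. In the worst case, the logarithm of the ratio of the expected losses is of order $\gamma^{-1}\log(e+\eta\gamma^2T)$, in both directions.

Our distributions are designed for a given $N$, and we make no claim that standard datasets behave like them. Theorem~\ref{th:sharp}(b) uses rare test points, so the longest possible duration of a \emph{constant} test error remains open. It would also be of interest to obtain similar results for ADAM, the second solver considered in \cite{source}.

\end{document}
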